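# Uniform Convergence of Gradients for Deep ReLU Networks without Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask 1) whether the empirical gradient of a deep ReLU network tracks the population gradient when the input dimension is unrestricted and no margin is assumed, and 2) how the required sample size grows with the width $m$. On a norm ball centered at the origin, the first answer is known to be negative even for one ReLU. We show that it is positive, at every depth and for every distribution of bounded inputs, on a ball centered at a Gaussian initialization.

Our main tool is a compression theorem for gates. Any update of constant Frobenius norm can be replaced by an update of *constant rank* that preserves almost all gates on every example, as long as no layer is almost entirely switched off. This holds however close the preactivations are to zero.

The dependence on width changes with the radius. For the gradient of the last hidden layer of a network with $H\ge2$ hidden layers, all free to move, the sample complexity is $\widetilde\Theta(m)$ below one constant radius and $m^{\Theta(H)}$ above another. The nearly linear bound extends to the full gradient, at any constant radius, up to two terms computable from the sample.

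## 1 Introduction

Gradient methods see only the empirical risk $\widehat L_n$, while the learner cares about the population risk $L_{\mathcal D}$. Uniform convergence of gradients connects the two for all algorithms at once, however often they reuse the data.

Foster, Sekhari and Sridharan (2018) proved such convergence at dimension-free rates for smooth models. For a single ReLU they showed that dependence on dimension is unavoidable, and they recovered a dimension-free rate under a soft margin condition. They left richer non-smooth models open. A margin condition keeps most preactivations away from the kinks, which is where the difficulty lies. We show that random initialization can take its place.

Consider networks with $H$ hidden layers of width $m$ and weights $w=(W_1,\dots,W_H)$:
$$h_0=x\in\mathbb R^d,\qquad u_l=W_lh_{l-1},\qquad h_l=\max\{u_l,0\},\qquad f_w(x)=\langle v,h_H\rangle .$$
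The readout $v\in\{\pm m^{-1/2}\}^m$ is fixed. The loss is $\ell(w;x,y)=\rho(f_w(x),y)$, where the derivative $\rho'$ in the first argument is bounded by $1$ and is $1$-Lipschitz. The distribution $\mathcal D$ is arbitrary, subject to $0<\|x\|\le1$ and integrability of $\rho(0,y)$.

The *gates* are $D_l=\operatorname{diag}(\mathbb 1\{u_l>0\})$. Backpropagation computes
$$a_H=v,\qquad a_{l-1}=W_l^\top D_la_l,\qquad \nabla_l\ell=\rho'(f_w(x),y)\,D_la_lh_{l-1}^\top. \tag{1}$$
We write $\nabla L_{\mathcal D}$ and $\nabla\widehat L_n$ for the averages of $(\nabla_l\ell)_{l\le H}$ over $\mathcal D$ and over $n$ i.i.d. samples.

The initialization $w^0$ has independent $\mathcal N(0,1/m)$ entries and is independent of the data. We work on the ball
$$\mathcal W_B=\{w:\|w-w^0\|\le B\}.$$
The radius $B$ does not shrink with $m$. A constant fraction of the gates can therefore change, and the network need not be close to its linearization.

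Our contributions are the following.

- **Gate compression.** Every network in $\mathcal W_B$ has a counterpart with constant-rank updates and nearly the same gates, up to the first almost inactive layer (Theorem 1). The rank does not depend on $m$, $d$, $n$, or any margin.
- **Convergence without margins.** The full gradient converges uniformly on $\mathcal W_B$ at a dimension-free rate (Theorem 2). Moreover, $O(m\log m)$ samples suffice, up to two empirical terms that measure inactive layers and concentrated backward signals. Both terms disappear for the last layer when $B$ is a small constant (Theorem 3).
- **Lower bounds.** With $H\ge2$, order $m$ samples are necessary at every constant radius, even when $d=3$ (Theorem 4). At a larger constant radius, $m^{\Omega(H)}$ samples are necessary (Theorem 5).

| Radius | Quantity controlled | Upper bound | Lower bound |
|---|---|---|---|
| $B\le B_0(H)$ | Last-layer gradient, all of $\mathcal W_B$ | $O(m\log m)$ | $\Omega(m)$ |
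| $B\ge B_1(H)$ | Last-layer or full gradient, all of $\mathcal W_B$ | $\widetilde O(m^{2H+1})$ | $\Omega(m^{2\lfloor H/2\rfloor-1})$ |
| Any $B$ | Each layer's gradient, up to the empirical terms | $O(m\log m)$ | |

*Table 1: Sample complexity at fixed small accuracy and fixed depth $H\ge2$, in the worst case over distributions and dimensions.*

**Related Work.** Mei, Bai and Montanari (2018) proved dimension-dependent gradient convergence for smooth losses. Davis and Drusvyatskiy (2022) treat weakly convex losses, using a graphical distance that compares subgradients at nearby points. Ruan (2024) and Tian and Royset (2026) compare subdifferentials at the same point. The latter cover definable losses, including ReLU networks, with constants that depend on dimension. Areces, Duchi and Sommers (2026) use random tilts to find stationary points of non-smooth convex risks at rate $\sqrt{d/n}$.

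Counting parameters (Goldberg and Jerrum, 1995; Bartlett et al., 2019) needs no margin, but pays for all $md+(H-1)m^2$ weights. Analyses of lazy training (Allen-Zhu, Li and Song, 2019) control gates through a radius that vanishes with the width. Low-rank compression has been used to preserve network *outputs* (Arora et al., 2018). Preserving gates is a different problem, because an arbitrarily small error can flip all of them.

**Notation.** We use $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_\sigma$ for the spectral norm. We set $\Delta_l=W_l-W_l^0$. Unless stated otherwise, $c,C>0$ depend only on $H$ and $B$, and may change between occurrences. Suprema are assumed measurable.

## 2 Gate Compression: Why and How

### 2.1 Reduction to Gates: The Why

Let $\Pi_B(x_{1:n})$ be the number of gate patterns $(D_l(x_t))_{l\le H,\,t\le n}$ realized as $w$ ranges over $\mathcal W_B$. Once the gates are given, (1) is Lipschitz in the weights, and ordinary covering arguments apply.

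**Proposition 1.** *Fix the sample and $w^0$, and let $\Lambda=1+B+\max_{l\ge2,\,t\le n}\{\|W_l^0\|_\sigma,\|W_1^0x_t\|\}$. For Rademacher signs $\epsilon_t$,*
$$\frac1n\mathbb E_\epsilon\sup_{w\in\mathcal W_B}\Big\|\sum_{t=1}^n\epsilon_t\nabla\ell(w;x_t,y_t)\Big\|\le C\Lambda^{2H}\left(\sqrt{\frac{\log\Pi_B(x_{1:n})}{n}}+\frac{\sqrt{m\log 2n}}{n^{1/4}}\right).$$

Around the origin, a single unit can realize all $2^n$ patterns when $d\ge n$. Around a Gaussian point the count is much smaller.

### 2.2 From Counting to Low Rank: The How

**Proposition 2.** *For any $K$ fixed inputs in any dimension,*
$$\mathbb E\,\Pi_B(x_{1:K})\le2\exp\big(Cm\,K^{1-\frac1{2H+1}}\big).$$

The proof reduces the count to random low-dimensional spheres. This idea comes from the Gaussian surface area bound of Kane (2011), and from the tube estimates of Bürgisser, Cucker and Lotz (2008) and Lotz (2015). Areces et al. (2026) also combine the area formula with a determinant expansion.

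Applied to the whole sample, Proposition 2 becomes useful only when $n\gg m^{2H+1}$. Our main theorem applies it to all subsets of a constant size.

**Theorem 1 (Gate compression).** *Fix inputs $x_1,\dots,x_n$ and $p\in(0,1)$ with $pm\ge C\log 2n$. With probability at least $1-Ce^{-cpm}$ over $w^0$, the following holds for every $w\in\mathcal W_B$.*

*There are orthogonal projections $P_l$, each onto the span of at most*
$$R=Cp^{-(5H+3)}$$
*of the features $h_{l-1}(x_t)$ of $w$, such that the network $w'$ with $W_l'=W_l^0+\Delta_lP_l$ has this property. For every $t$ and $k$, if each layer of $w$ before layer $k$ has at least $m/32$ active units at $x_t$, then the gates of $w$ and $w'$ in layer $k$ differ at $x_t$ in at most $pm$ places.*

The proof gives each example its own scale: the size of the smallest perturbation of its preactivations that can produce exponentially many gate patterns. Below this scale, the example must have a soft margin.

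The scales can be arbitrarily small, and they depend on $w$. However, if many features remained strongly linearly independent after division by their scales, we could perturb those examples separately and contradict Proposition 2. The rescaled features therefore lie near a subspace of constant dimension. We keep the update exactly on that subspace and compress it elsewhere.

## 3 Application: Gradients of Deep Networks

We begin with a bound for the full gradient that has no further hypotheses.

**Theorem 2.** *For all $m,d,n$ and every distribution $\mathcal D$,*
$$\mathbb E\sup_{w\in\mathcal W_B}\big\|\nabla L_{\mathcal D}(w)-\nabla\widehat L_n(w)\big\|\le C\log^{H+1}(2n)\,\frac{\sqrt m}{n^{1/(4H+2)}},$$
*where the expectation is over the sample and $w^0$.*

This also controls stationary points that lie on kinks. For each example, the gates are locally constant outside the zero sets of finitely many nonzero polynomials. Thus (1) is the true gradient almost everywhere, and by Fubini's theorem the supremum above bounds the Lipschitz constant of $L_{\mathcal D}-\widehat L_n$ on $\mathcal W_B$. It therefore bounds the Hausdorff distance between their Clarke subdifferentials at every interior point (Tian and Royset, 2026, Proposition 5.2).

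To state the sharper bound, fix $\tau\ge1$ and let $Q=[-\tau/\sqrt m,\tau/\sqrt m]^m$. Define
$$\widehat A(w)=\frac1n\sum_{t=1}^n\mathbb 1\Big\{\min_k\operatorname{tr}D_k(x_t)<\frac m8\Big\},\qquad \widehat S_l(w)=\frac1n\sum_{t=1}^n\sum_{k=l}^H\operatorname{dist}(a_k(x_t),Q).$$
The first quantity is the fraction of examples with a mostly inactive layer. The second measures the part of the backward signal carried by unusually large coordinates. Since $v\in Q$, we always have $\widehat S_H=0$.

**Theorem 3.** *Let $0<\varepsilon\le1/8$ and $n\ge(\tau/\varepsilon)^{10H+9}\,m\log 2m$. For every $d$ and $\mathcal D$,*
$$\mathbb E\sup_{w\in\mathcal W_B}\max_{l\le H}\Big\{\big\|\nabla_lL_{\mathcal D}(w)-\nabla_l\widehat L_n(w)\big\|-C\widehat A(w)-C\widehat S_l(w)\Big\}\le C\varepsilon .$$
*If $B\le B_0:=8^{-H}/(4H)$, the term $\widehat A$ can be omitted. In that case, in particular,*
$$\mathbb E\sup_{w\in\mathcal W_B}\big\|\nabla_HL_{\mathcal D}(w)-\nabla_H\widehat L_n(w)\big\|\le C\varepsilon .$$

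For example, consider the networks that have $\widehat A=0$ and satisfy $\frac1n\sum_tm\|a_k(x_t)\|_4^4\le\kappa$ in every layer. For these, $\widehat S_l\le H\sqrt\kappa/\tau$. Their *full* gradient therefore converges uniformly, to any fixed accuracy, with $O(m\log m)$ samples. These conditions allow a constant fraction of the preactivations to be exactly zero.

## 4 Lower Bounds

Both lower bounds use the linear loss $\rho(f,y)=f$ and only the last block of the gradient. The first shows that the factor $m$ in Theorem 3 is necessary.

**Theorem 4.** *Let $H\ge2$ and $B>0$. There is $c>0$ such that, whenever $n\le cm$, some distribution on $\mathbb R^3$ satisfies*
$$\mathbb E\sup_{w\in\mathcal W_B}\big\|\nabla_HL_{\mathcal D}(w)-\nabla_H\widehat L_n(w)\big\|\ge c .$$

The second shows that the sample size in Theorem 2 must be of the form $m^{\Theta(H)}$, and that for $H\ge4$ the term $\widehat A$ cannot be omitted at large radii.

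**Theorem 5.** *Let $H\ge2$, $m\ge2$ and $B\ge B_1:=C_1\sqrt H$, where $C_1$ is an absolute constant. Whenever $n\le(m-1)^{2\lfloor H/2\rfloor-1}$, some distribution in dimension $100n+1$ satisfies*
$$\mathbb E\sup_{w\in\mathcal W_B}\big\|\nabla_HL_{\mathcal D}(w)-\nabla_H\widehat L_n(w)\big\|\ge\frac1{50}.$$

At this radius the network can switch off its random features and implement a sawtooth function, as in Telgarsky (2016). Very small changes in the first layer then flip the whole last layer on chosen examples.

## 5 Discussion

Gaussian initialization removes the input dimension from gradient uniform convergence for deep ReLU networks. The cost in width is nearly linear, unless layers become mostly inactive or backward signals concentrate on a few units.

Several questions remain. We have not determined the sample complexity of the full gradient over all of $\mathcal W_B$ at small radius: our bounds leave it between $m$ and $\widetilde O(m^{2H+1})$. At large radius, the upper and lower exponents differ by a factor of about two. We have also made no attempt to optimize the dependence on accuracy, or the constants, which grow rapidly with depth.

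## A Preliminaries

We use five standard facts.

**Fact 1 (Gaussian concentration).** A $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$. Each of its tails at distance $s$ from the mean has probability at most $e^{-s^2/2\kappa^2}$. In particular, each of the bounds $\|W_l^0\|_\sigma\le2+s$ (for $l\ge2$) and $\|W_1^0x\|\le(1+s)\|x\|$ fails with probability at most $e^{-ms^2/2}$.

**Fact 2 (Hypercontractivity).** A polynomial $F$ of degree at most $2j$ in Gaussian variables satisfies $\|F\|_{L^4}\le3^j\|F\|_{L^2}$. By Hölder's inequality, $\|F\|_{L^2}\le9^j\|F\|_{L^1}$.

**Fact 3 (Two-homogeneous Bézout bound; Morgan and Sommese, 1987).** Consider $k_1+k_2$ polynomial equations in two groups of $k_1$ and $k_2$ variables. Suppose equation $i$ has degrees at most $(d_i,e_i)$ in the two groups. The number of nonsingular solutions is at most the coefficient of $\alpha^{k_1}\beta^{k_2}$ in $\prod_i(d_i\alpha+e_i\beta)$.

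**Fact 4 (Warren, 1968; Goldberg and Jerrum, 1995).** A collection of $M$ polynomials of degree at most $k$ in $q$ real variables has at most $(CkM)^q$ sign patterns, zeros included. Here $C$ is absolute.

**Fact 5 (Symmetrization and finite classes).** For a class of Euclidean vector-valued functions, the expected uniform deviation of the sample mean is at most $\frac2n\mathbb E\sup_\Psi\|\sum_t\epsilon_t\Psi(z_t)\|$. Suppose each sequence $(\Psi(z_t))_t$ is termwise within $\varepsilon$ of one of $N$ sequences whose entries have norm at most $b$. Then
$$\frac1n\mathbb E_\epsilon\sup_\Psi\Big\|\sum_t\epsilon_t\Psi(z_t)\Big\|\le\varepsilon+\frac{b\,(1+\sqrt{2\log N})}{\sqrt n}.$$
Indeed, the norm for each of the $N$ sequences has mean at most $b\sqrt n$, and is sub-Gaussian by bounded differences.

## B Proofs from Section 2

### B.1 Reduction to Gates

**Lemma 1.** *For $\varepsilon\in(0,1]$ there is a set $\mathcal N_\varepsilon\subset\mathcal W_B$ with $\log|\mathcal N_\varepsilon|\le Cm\varepsilon^{-2}\log(2n/\varepsilon)$ such that every $w\in\mathcal W_B$ has some $\tilde w\in\mathcal N_\varepsilon$ with*
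$$\max_t\|(W_1-\widetilde W_1)x_t\|\le C\varepsilon,\qquad\max_{l\ge2}\|W_l-\widetilde W_l\|_\sigma\le C\varepsilon .$$

**Proof.** Let $k=\lceil B^2/\varepsilon^2\rceil$. For $l\ge2$, truncating the singular value decomposition of $\Delta_l$ at rank $k$ has spectral error at most $\varepsilon$. Covering the two factors takes $(C/\varepsilon)^{2mk}$ points.

For the first layer, start with the projection $P=0$. While some $t$ has $\|\Delta_1P^\perp x_t\|>\varepsilon$, add $x_t$ to the range of $P$. Each step adds an orthonormal direction $e$ with $\|\Delta_1e\|>\varepsilon$, so there are at most $k$ steps. There are at most $(n+1)^k$ possible projections. For each of them, the matrices $\Delta_1P$ have an $\varepsilon$-cover of size $(C/\varepsilon)^{mk}$.

Choose one element of $\mathcal W_B$ from each nonempty class of the resulting cover. ∎

**Proof of Proposition 1.** Evaluate (1) using the weights, features and output of $\tilde w$, but the gates of $w$. Telescoping over the layers shows that, at each sample point, the result is within $C\Lambda^{2H}\varepsilon$ of $\nabla\ell(w;x_t,y_t)$. Its norm is at most $C\Lambda^H$. There are at most $|\mathcal N_\varepsilon|\,\Pi_B(x_{1:n})$ such sequences. Apply Fact 5 with $\varepsilon=n^{-1/4}$. ∎

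### B.2 Counting Gate Patterns

**Lemma 2.** *Let $\Omega\subset\mathbb R^q$ be open, $\psi\in C^2(\Omega)$, $g\sim\mathcal N(0,I_q)$ and $r>0$. Suppose that for every $j\ge1$, $Z\in\mathbb R^{q\times(j+1)}$ and $b\in\mathbb R^{j+1}$, the function $\omega\mapsto\psi(Z\omega)-\langle b,\omega\rangle$ has at most $\nu_j$ nondegenerate critical points on $\{\omega\in\mathbb S^j:Z\omega\in\Omega\}$. Then, for an absolute constant $C$,*
$$\mathbb E\,\#\{w\in\Omega:\ w+\nabla\psi(w)=g,\ \|w-g\|\le r\}\le1+\sum_{j\ge1}\Big(\frac{Cr}{\sqrt j}\Big)^j\nu_j .$$

**Proof.** Write $\xi=\nabla\psi(w)$, $A=\nabla^2\psi(w)$ and $\Omega_r=\{w\in\Omega:\|\xi\|\le r\}$. By the area formula, the left side equals
$$\mathbb E_{w\sim\mathcal N(0,I)}\Big[\mathbb 1_{\Omega_r}\,|\det(I+A)|\,e^{-\langle w,\xi\rangle-\|\xi\|^2/2}\Big].\tag{2}$$

*Expanding the determinant.* Let $Y$ be a standard Gaussian $q\times j$ matrix, and put $F_j=\det(Y^\top AY-\lambda I_j)$, with $F_0=1$. Let $e_i(A)$ be the $i$th elementary symmetric function of the eigenvalues of $A$. By Cauchy–Binet, each principal $i\times i$ minor of $Y^\top AY$ has mean $i!\,e_i(A)$. Hence
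$$\frac{\mathbb E_YF_j}{j!}=\sum_{i\le j}e_i(A)\frac{(-\lambda)^{j-i}}{(j-i)!},\qquad\text{and so}\qquad\sum_{j\ge0}\frac{\mathbb E_YF_j}{j!}=\det(I+A)\,e^{-\lambda}.$$
Given $w$, draw $\lambda\sim\mathcal N(\langle w,\xi\rangle,r^2)$. Since $\mathbb E_\lambda e^{-\lambda}\ge e^{-\langle w,\xi\rangle}$, the quantity (2) is at most
$$1+\sum_{j\ge1}\frac1{j!}\,\mathbb E\big[\mathbb 1_{\Omega_r}|F_j|\big].\tag{3}$$

*Passing to spheres.* Draw $Z$ with standard Gaussian entries, and draw $b\sim\mathcal N(0,r^2I_{j+1})$. The critical points in the hypothesis correspond to the solutions of
$$\Phi(\omega,\lambda):=Z^\top\nabla\psi(Z\omega)-\lambda\omega=b.$$
Let $U$ be an orthonormal basis of $\omega^\perp$. For fixed $\omega$, the vector $w=Z\omega$ and the matrix $Y=ZU$ are independent standard Gaussians. The Jacobian of $\Phi$ has absolute value $|F_j|$, and the coordinates of $\Phi$ in the basis $(U,\omega)$ are $(Y^\top\xi,\langle w,\xi\rangle-\lambda)$. Let $\varphi_j$ be the $\mathcal N(0,r^2I_j)$ density. The area formula and Sard's theorem give
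$$\nu_j\ge|\mathbb S^j|\;\mathbb E\big[\mathbb 1_{\Omega_r}|F_j|\,\varphi_j(Y^\top\xi)\big].\tag{4}$$

*Removing the density.* Fix $w\in\Omega_r$ and $\lambda$. The event $\|Y^\top\xi\|^2>28jr^2$ has probability at most $(\sqrt2e^{-7})^j\le18^{-2j}$. Since $F_j$ has degree at most $2j$ in $Y$, Fact 2 and Cauchy–Schwarz show that this event carries at most half of $\mathbb E_Y|F_j|$. Thus
$$\mathbb E_Y\big[|F_j|\varphi_j(Y^\top\xi)\big]\ge\tfrac12(2\pi r^2)^{-j/2}e^{-14j}\,\mathbb E_Y|F_j| .$$
Combine this with (3) and (4), using $|\mathbb S^j|\ge(2/\sqrt j)^j$ and $j!\ge(j/e)^j$. ∎

**Lemma 3.** *Let $q_1,\dots,q_M$ be polynomials of degree at most $H$ on $\mathbb R^{j+1}$, and let $\eta>0$. The function $-\eta\sum_i\log|q_i(\omega)|-\langle b,\omega\rangle$ has at most $(4eH(1+M/j))^j$ nondegenerate critical points on $\mathbb S^j$. The same number bounds the strict sign patterns of the $q_i$ on $\mathbb S^j$.*

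**Proof.** Consider the system
$$\|\omega\|^2=1,\qquad y_iq_i(\omega)=\eta\quad(i\le M),\qquad\sum_iy_i\nabla q_i(\omega)+\lambda\omega+b=0 .$$
Eliminating the $y_i$ leaves the Lagrange equations, so nondegenerate critical points give nonsingular solutions. In the groups $\omega$ and $(y,\lambda)$, the first equation has degrees $(2,0)$ and the others have degrees at most $(H,1)$. Fact 3 gives the bound $2\binom{M+j+1}{j}H^j$, which is at most the stated quantity.

Each nonempty strict sign cell contains a minimizer of the function on that cell. By Sard's theorem, we can choose $b$ so that all critical points are nondegenerate. This proves the second claim. ∎

**Proof of Proposition 2.** Multiply all weights by $\sqrt m$, which leaves the gates unchanged. The center becomes a standard Gaussian vector $g$, and the radius becomes $r=B\sqrt m$. Put $N=mK$.

For a candidate pattern $D$ and an index $e=(l,t,i)$, let $p_e^D(w)$ be coordinate $i$ of $W_lD_{l-1}(x_t)\cdots D_1(x_t)W_1x_t$. This polynomial has degree at most $H$, and it depends on $D$ only through the layers before $l$. For $\theta>0$, define
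$$\Omega_D=\{w:\ p_e^D(w)>\theta\text{ whenever }D_e=1,\ \ p_e^D(w)<\theta\text{ whenever }D_e=0\}.$$
These sets are open. They are also disjoint, as one sees from the first layer in which two patterns differ. On their union, define $\psi$ by
$$\psi(w)=-\eta\sum_e\log|p_e^D(w)-\theta|\qquad(w\in\Omega_D).$$

Suppose $D$ occurs at a point $w^*$ with $\|w^*-g\|\le r$. Then $w^*\in\Omega_D$ for all small $\theta$. The function $\psi(w)+\frac12\|w-g\|^2$ tends to infinity at the boundary of $\Omega_D$ and at infinity, so it has a minimizer in $\Omega_D$. That minimizer satisfies $w+\nabla\psi(w)=g$. Comparison with $w^*$ shows that it lies within $2r$ of $g$ for all small $\eta$. By Fatou's lemma, it suffices to apply Lemma 2 at radius $2r$, with bounds $\nu_j$ that do not depend on $\theta$ or $\eta$.

The formula for $\psi$ depends only on the first $H-1$ layers of $D$. Applying Lemma 3 one layer at a time shows that at most $(4eH(1+N/j))^{j(H-1)}$ formulas occur on $Z\mathbb S^j$. Each has at most $(4eH(1+HN/j))^j$ nondegenerate critical points. Therefore
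$$\mathbb E\,\Pi_B\le1+\sum_{j\ge1}\Big(\frac{Cr(1+N/j)^H}{\sqrt j}\Big)^j .$$

Let $J=mK^{2H/(2H+1)}$. Then $r\le BJ^{1/2}$ and $rN^H=BJ^{H+1/2}$, so the $j$th term is at most $\big(C(J/j)^{1/2}+C(J/j)^{H+1/2}\big)^j$. For $j\ge C'J$, with $C'$ large, this is at most $2^{-j}$. For smaller $j$ it is at most $e^{CJ}$, because $(s/j)^j\le e^s$. The sum is thus at most $2e^{CJ}$. ∎

### B.3 Proof of Theorem 1

Given gate matrices and layers $l\le k$, write $J_{l\to k}=W_kD_{k-1}\cdots W_{l+1}D_l$, with $J_{l\to l}=I$. A subscript $S$ selects the rows in $S$.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-Ce^{-cm}$ on which $\|W_l^0\|_\sigma\le3$ for all $l\ge2$, and*
$$\|(J_{l\to k})_S\|^2\ge c|S|$$
*for all $w\in\mathcal W_B$, all $l\le k$, all sets $S$ with $|S|\ge C$, and all gate matrices $D_l,\dots,D_{k-1}$ of trace at least $m/32$.*

**Proof.** The spectral bounds follow from Fact 1. Take $w=w^0$ first, and fix $S$ and the gates. Build the product from the left, setting $M_k=I_S$ and $M_{i-1}=M_iW_i^0D_{i-1}$.

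Condition on $M_i$, and suppose that $\|M_i\|_\sigma\le3^H$ and $\|M_i\|\ge12^{-H}\sqrt{|S|}$. Then $\mathbb E\|M_{i-1}\|^2\ge\|M_i\|^2/32$. Moreover, $\|M_{i-1}\|$ is a $3^H/\sqrt m$-Lipschitz function of the standard Gaussian matrix $\sqrt mW_i^0$. For $|S|\ge C$, Fact 1 gives $\|M_{i-1}\|\ge\|M_i\|/12$, except with probability $e^{-cm|S|}$.

There are at most $H^22^{Hm}$ choices of layers, set and gates. A union bound proves the claim at $w^0$ once $C$ is large. Passing from $w^0$ to $w\in\mathcal W_B$ changes $J_{l\to k}$ by at most $HB(B+3)^H$ in Frobenius norm. Increasing $C$ absorbs this change. ∎

For a network $w$ and an input $x$, replace $u_l$ by $u_l+\zeta$ and recompute the later layers. Let $N_l(x,\mu)$ be the number of patterns $(D_l,\dots,D_H)$ obtained as $\zeta$ ranges over $\|\zeta\|\le\mu$.

**Lemma 5 (Few patterns force a margin).** *There is a constant $c_*\in(0,1/2]$ such that the following holds on $\mathcal E$ when $pm\ge C$. Let $w\in\mathcal W_B$, $l\le k$ and $\mu>0$. Suppose each layer before $k$ has at least $m/32$ active units at $x$, and $N_l(x,\mu)<e^{c_*pm}$. Then fewer than $pm$ coordinates of $u_k(x)$ have absolute value at most $c_*p^{H/2}\mu/\sqrt m$.*

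**Proof.** By homogeneity we may take $\mu=\sqrt m$. Let $\alpha\in(0,1)$ be a small constant, to be chosen below. Until then, $c$ and $C$ do not depend on $\alpha$. Define
$$p_i=\alpha^{H-i}p,\qquad\gamma_0=1,\qquad s_i=\alpha\sqrt{p_i}\,\gamma_{i-1},\qquad\gamma_i=\alpha s_i .$$
We show by induction on $k\ge l$ that the set $S=\{j:|u_{k,j}|\le\gamma_k\}$ has fewer than $p_km$ elements. This implies the lemma.

Suppose instead that $|S|\ge p_km$. Put $s=s_k$ and draw $\zeta\sim\mathcal N(0,s^2I_m)$. Write the perturbed preactivation in layer $i$ as $u_i+y_i+e_i$, where $y_i=J_{l\to i}\zeta$ uses the unperturbed gates and $e_l=0$.

*The nonlinear error is small.* Linearizing a ReLU at $u$ with increment $y$ has error at most $|y|\mathbb 1\{|y|\ge|u|\}$. Hence
$$\|e_k\|^2\le C\sum_{i=l}^{k-1}\sum_{j}y_{i,j}^2\,\mathbb 1\{|y_{i,j}|\ge|u_{i,j}|\}.$$
Each $y_{i,j}$ is Gaussian with variance at most $Cs^2$. By induction, fewer than $p_im$ coordinates have $|u_{i,j}|\le\gamma_i$. For the other coordinates, the summand is at most $y_{i,j}^4/\gamma_i^2$. Therefore
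$$\mathbb E\|e_k\|^2\le Cs^2m\sum_{i=l}^{k-1}\Big(p_i+\frac{s^2}{\gamma_i^2}\Big)\le C\alpha s^2|S| .$$
Also $\mathbb E\|\zeta\|^2\le\alpha^2m$. By Markov's inequality, with probability at least $1/2$,
$$\|\zeta\|\le\mu\qquad\text{and}\qquad\|(u_k+e_k)_S\|_1\le C\sqrt\alpha\,s|S|.\tag{5}$$

*Each pattern is unlikely.* For $\pi\in\{\pm1\}^S$, let $F_\pi=\|(y_k)_S\|_1-\langle\pi,(y_k)_S\rangle$. If (5) holds and $\pi$ encodes the perturbed gates on $S$, then
$$F_\pi\le2\|(u_k+e_k)_S\|_1\le C\sqrt\alpha\,s|S|.$$
On the other hand, for each fixed $\pi$, Lemma 4 gives
$$\mathbb EF_\pi\ge\sqrt{2/\pi_0}\;s\,\frac{\|(J_{l\to k})_S\|^2}{\|J_{l\to k}\|_\sigma}\ge cs|S|,$$
where $\pi_0=3.14\ldots$ The function $F_\pi$ is $Cs\sqrt{|S|}$-Lipschitz in $\zeta/s$. Fix $\alpha$ so small that the upper bound on $F_\pi$ is at most half of this lower bound on its mean. By Fact 1, each $\pi$ occurs together with (5) with probability at most $e^{-c|S|}$.

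It follows that $N_l(x,\mu)\ge\frac12e^{cp_km}$. For small $c_*$ and $pm\ge C$, this contradicts the hypothesis. ∎

**Proof of Theorem 1.** Apply Proposition 2 at radius $B+1$. We can choose an integer $K\le Cp^{-(2H+1)}$ such that any $K$ inputs satisfy $\mathbb E\,\Pi_{B+1}\le2e^{c_*pmK/2}$. By Markov's inequality and a union bound,
$$\Pi_{B+1}\big((x_t)_{t\in I}\big)<e^{c_*pmK}\qquad\text{for all }I\subset[n]\text{ with }|I|=K,\tag{6}$$
except with probability $2(ne^{-c_*pm/2})^K\le2e^{-cpm}$. Assume (6) and $\mathcal E$, and fix $w\in\mathcal W_B$.

*Step 1: scales.* Define
$$\mu_{l,t}=\inf\{\mu>0:N_l(x_t,\mu)\ge e^{c_*pm}\}.$$
This is finite, because large perturbations realize all $2^m$ patterns in layer $l$. Fix $l$. Set $r_t=2\mu_{l,t}$ if $\mu_{l,t}>0$, and otherwise set $r_t=r_0$ for a small $r_0>0$ chosen in Step 3. In both cases $N_l(x_t,r_t)\ge e^{c_*pm}$. Let $z_t=h_{l-1}(x_t)/r_t$.

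*Step 2: the rescaled features lie near a subspace.* We use the standard maximal-volume selection. Among the sets $I\subset[n]$ with $|I|\le K$, choose one that maximizes $K^{-|I|}\operatorname{vol}((z_t)_{t\in I})$. Here vol is the volume of the spanned parallelepiped, and the empty set has volume $1$.

By maximality, each $z_t$ with $t\in I$ is at distance at least $K$ from the span of the others. So there are dual vectors $z_t^*$ with $\|z_t^*\|\le1/K$ and $\langle z_t^*,z_{t'}\rangle=\mathbb 1\{t=t'\}$ for $t,t'\in I$.

Given any $\zeta_t$ with $\|\zeta_t\|\le r_t$, add $\sum_{t\in I}(\zeta_t/r_t)(z_t^*)^\top$ to $W_l$. This moves $w$ by at most $1$, and it changes $u_l(x_t)$ by exactly $\zeta_t$ for each $t\in I$. Thus $\mathcal W_{B+1}$ realizes at least $e^{c_*pm|I|}$ patterns on these inputs, and (6) forces $|I|<K$. Using maximality again,
$$\operatorname{dist}\big(z_t,\operatorname{span}\{z_{t'}:t'\in I\}\big)\le K\qquad\text{for every }t\le n .$$

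*Step 3: the projection.* Let $\delta=cp^{(H+1)/2}$, and start with the projection $P_l$ onto this span. While some $t$ has $\|\Delta_lP_l^\perp z_t\|>\delta$, add $z_t$ to the range of $P_l$. Each step adds an orthonormal direction $e$ with $\|\Delta_le\|>\delta/K$. The final range is therefore spanned by at most
$$K+B^2K^2/\delta^2\le Cp^{-(5H+3)}$$
features.

Only finitely many projections onto spans of features exist. We may therefore choose $r_0$ in advance so that $\delta r_0$ is smaller than every nonzero value that $\|\Delta_lP_l^\perp h_{l-1}(x_t)\|$ can take. Then, for every $t$,
$$\|\Delta_lP_l^\perp h_{l-1}(x_t)\|\le2\delta\mu_{l,t}.\tag{7}$$

*Step 4: the gates agree.* Carry out these steps for each $l$, and use primes for the quantities of $w'$. At $x_t$,
$$u_k-u_k'=\Delta_kP_k^\perp h_{k-1}+W_k'(h_{k-1}-h_{k-1}').$$
We have $h_0=h_0'$, and $\|W_k'\|_\sigma\le B+3$ for $k\ge2$. So (7) gives $\|u_k-u_k'\|\le C\delta\bar\mu$, where $\bar\mu=\max_{l\le k}\mu_{l,t}$.

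If $\bar\mu=0$, the gates coincide. Otherwise apply Lemma 5 at the maximizing $l$, with $\mu=\bar\mu/2$. All but $pm$ coordinates of $u_k$ exceed $c_*p^{H/2}\bar\mu/(2\sqrt m)$ in absolute value. At most $C\delta^2p^{-H}m$ of these can change sign, and this is at most $pm$ when the constant in $\delta$ is small. Replacing $p$ by $p/2$ completes the proof. ∎

## C Proofs from Section 3

**Proof of Theorem 2.** Symmetrize conditionally on $w^0$, and apply Proposition 1. Fact 1 gives $\mathbb E\Lambda^{4H}\le C\log^{2H}(2n)$. Proposition 2 and Jensen's inequality give $\mathbb E\log\Pi_B\le Cmn^{1-1/(2H+1)}$. The result follows by Cauchy–Schwarz. ∎

**Proof of Theorem 3.** The supremum in the theorem is a convex function of the empirical measure. Averaging over leave-one-out samples shows that its expectation is non-increasing in $n$. We may therefore put $q=\tau/\varepsilon$ and assume that $n=\lceil q^{10H+9}m\log2m\rceil$.

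If $m\le Cq^3$, Theorem 2 bounds the full deviation by
$$C(\log q)^{H+1}q^{-1-2/(2H+1)}\le C\varepsilon,$$
which proves all the claims. So suppose $m\ge Cq^3$, and set $p=q^{-2}\le1/64$. Then $pm\ge C\log2n$.

Let $\mathcal G$ be the event that the conclusion of Theorem 1 holds, that $\|W_l^0\|_\sigma\le3$ for $l\ge2$, and that $\|W_1^0x_t\|\le3$ for all $t$. Its complement has probability at most $C\varepsilon^2$. Every average below is bounded, uniformly in $w$, by a variable with second moment at most $C$. So the complement of $\mathcal G$ contributes at most $C\varepsilon$ to each expectation.

*Step 1: clipping.* Define a clipped backward pass by
$$\tilde a_H=v,\qquad\bar a_k=\operatorname{proj}_Q(\tilde a_k),\qquad\tilde a_{k-1}=W_k^\top D_k\bar a_k .$$
Let $\chi$ be the function of $\min_k\operatorname{tr}D_k/m$ that equals $0$ below $1/16$, equals $1$ above $1/8$, and is linear in between. Set
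$$G_l=\chi\,\rho'\,D_l\bar a_lh_{l-1}^\top,\qquad T_l=(1+\|W_1^0x\|)\Big(1-\chi+\chi\sum_{k\ge l}\operatorname{dist}(\tilde a_k,Q)\Big).$$

Put $e_k=\|a_k-\tilde a_k\|$, so that $e_H=0$. On $\mathcal G$, at every input,
$$\|a_k-\bar a_k\|\le e_k+\operatorname{dist}(\tilde a_k,Q),\qquad e_{k-1}\le C\|a_k-\bar a_k\|,\qquad\operatorname{dist}(\tilde a_k,Q)\le\operatorname{dist}(a_k,Q)+e_k .$$
Downward induction on $k$ gives two conclusions. First, $\|\nabla_l\ell-G_l\|\le CT_l$ at every input. Second, $\widehat{\mathbb E}_nT_l\le C(\widehat A+\widehat S_l)$, where $\widehat{\mathbb E}_n$ denotes the sample mean. Consequently,
$$\|\nabla_lL_{\mathcal D}-\nabla_l\widehat L_n\|\le\|(\mathbb E_{\mathcal D}-\widehat{\mathbb E}_n)G_l\|+C|(\mathbb E_{\mathcal D}-\widehat{\mathbb E}_n)T_l|+C(\widehat A+\widehat S_l).\tag{8}$$
It remains to prove uniform convergence for $\Psi=(G_l,T_l)_{l\le H}$.

*Step 2: approximation.* Given $w$, take $w'$ from Theorem 1 and $\tilde w$ from Lemma 1. Evaluate $\Psi$ using the weights, features and output of $\tilde w$, but the gates $D'$ of $w'$. We claim that the error is at most $C\varepsilon$ at every sample point.

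Suppose some layer of $w$ has fewer than $m/32$ active units at $x_t$. The first such layer has at most $m/16$ active units in $w'$. Both values of $\chi$ are then zero, and the two values of $\Psi$ agree.

Otherwise, each layer differs in at most $pm$ gates. Then $\chi$ changes by at most $16p$, and
$$\|(D_k-D_k')\bar a_k\|\le\tau\sqrt p=\varepsilon .$$
Projection onto $Q$ and distance to $Q$ are both $1$-Lipschitz. Telescoping over the layers proves the claim.

*Step 3: counting.* There are at most $(n+1)^R$ choices for $P_1$. Given $P_1$, the first update of $w'$ has at most $mR$ parameters. Each later update has the form $UV^\top$ with $U,V\in\mathbb R^{m\times R}$. Once the earlier gates are fixed, the $nm$ preactivations of a layer are polynomials of degree at most $2H$ in at most $2HmR$ parameters. Applying Fact 4 one layer at a time leaves at most $\exp(CmR\log 2nm)$ patterns $D'$.

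Since $R\le Cq^{10H+6}$, the number $N$ of approximating sequences satisfies
$$\log N\le Cmq^{10H+6}\log(2nm)\le Cn\varepsilon^2.$$
Their entries are bounded by $C$. Fact 5 and (8) now prove the first claim.

*Step 4: small radius.* Fix an input $x$. With probability at least $1-Ce^{-cm}$, the initial network has the following properties:

- $\|W_1^0x\|\le3\|x\|$, and $\|W_l^0\|_\sigma\le3$ for $l\ge2$.
- $\|h_l^0\|\ge\|h_{l-1}^0\|/2$ for every $l$.
- In every layer, at least $m/4$ coordinates of $u_l^0$ exceed $\|h_{l-1}^0\|/(2\sqrt m)$.

The last two hold because, given $h_{l-1}^0$, the coordinates of $u_l^0$ are independent $\mathcal N(0,\|h_{l-1}^0\|^2/m)$ variables.

Switching off $m/8$ of these coordinates requires $\|u_l-u_l^0\|\ge2^{-H}\|x\|/\sqrt8$. But for $B\le B_0$ and $w\in\mathcal W_B$,
$$\|u_l-u_l^0\|\le HB4^{H-1}\|x\|\le2^{-H}\|x\|/16.$$
Hence $\mathbb E\sup_w\widehat A(w)\le Ce^{-cm}\le C\varepsilon$, and the term can be omitted. ∎

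## D Proofs from Section 4

**Proof of Theorem 4.** Let $x(s)=\frac12(1,\eta\cos s,\eta\sin s)$, where $s$ is uniform on $4n$ equally spaced angles and $\eta>0$ is small. Let $x^\circ=(\frac12,0,0)$, and let $s_1,\dots,s_n$ be the sampled angles. Because $1\le n\le cm$, we may assume that $m$ is large.

*First layer.* For each $t\le n$, replace row $t$ of $W_1^0$ by
$$m^{-1/2}\big(-\eta\cos\tfrac\pi{4n},\ \cos s_t,\ \sin s_t\big).$$
On the support, this unit is active only at $x(s_t)$. It is inactive at $x^\circ$. Leave the other rows, and layers $2,\dots,H-1$, unchanged.

The features at $x^\circ$ do not depend on $\eta$. For large $m$ and then small $\eta$, the following hold with probability at least $0.99$:

- Each layer before $H$ has at least four active units at $x^\circ$.
- Each unchanged unit in those layers has the same gate on the whole support as at $x^\circ$.
- The unit vector $\hat h$ along $h_{H-1}(x^\circ)$ satisfies $\langle\hat h,h_{H-1}(x)\rangle\ge c$ on the support.

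On this event,
$$h_{H-1}(x(s))=J\big(Mx(s)+b(s)\big).$$
Here $J$ is the linear map of the middle layers, and $M\in\mathbb R^{m\times3}$ vanishes on the modified rows. The vector $b(s)$ is supported on those rows, and it is nonzero exactly when $s$ was sampled.

Almost surely, $J$ is injective on the span of $\operatorname{col}(M)$ and $b(s)$. To see this, note that the span has dimension at most four and contains $h_1(x^\circ)$. In each layer, condition on the preactivation at $x^\circ$. The remaining directions then have independent Gaussian images on at least four active coordinates. So if $P$ is the projection onto $\operatorname{col}(JM)$, we have $P^\perp Jb(s)\ne0$ for every sampled $s$.

*Last layer.* Let $k=\lceil c'm\rceil$ for a small constant $c'$. Replace each of the first $k$ rows $g_j$ of $W_H^0$ by $P^\perp g_j-\beta\hat h$, with $\beta>0$ small. These units are inactive at every unsampled point. At a sampled point, for small enough $\beta$, unit $j$ is active exactly when $\langle g_j,P^\perp Jb(s)\rangle>0$. Given the sample and the lower layers, this has probability $1/2$.

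Apart from the arbitrarily small contribution of $\beta$, the expected squared distance from $w^0$ is $O((n+k)/m)$. For small $c$ and $c'$, the network lies in $\mathcal W_B$ except with probability $0.01$.

Pair $\nabla_H\ell$ with the unit-norm matrix $k^{-1/2}\sum_{j\le k}\operatorname{sgn}(v_j)e_j\hat h^\top$. The result is
$$\sqrt{k/m}\;\langle\hat h,h_{H-1}(x)\rangle\cdot\frac1k\sum_{j\le k}\mathbb 1\{u_{H,j}(x)>0\}.$$
This is nonnegative and vanishes off the sample. Its population mean is therefore at most a quarter of its sample mean. The sample mean of the last factor lies in $[0,1]$ and has conditional expectation $1/2$. After discarding the exceptional events, the expected deviation is still at least a positive constant. ∎

**Proof of Theorem 5.** Let $q=m-1$, $k=\lfloor H/2\rfloor-1$ and $T=q^k$, so that $n\le mT^2$. Let $Z$ be the sawtooth with $Z(0)=0$ that maps each interval $[i/q,(i+1)/q]$, for $0\le i<q$, affinely onto $[0,1]$. It is a linear combination of the $q$ functions $\max\{s-i/q,0\}$. Its $k$-fold iterate $Z^{k}$ takes both of the values $0$ and $1$ within distance $1/T$ of every point of $[0,1]$.

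Let $x=\frac12(e_0+\eta e_I)$, where $I$ is uniform on $[100n]$.

*First layer.* Replace column $0$ of $W_1^0$ by $(1,1,-m^{-1/2},\dots,-m^{-1/2})$. Choose $\eta$ so small that, with probability at least $0.99$,
$$\eta\big(2+\max_{i,I}|(W_1^0)_{i,I}|\big)\le\tfrac1{2\sqrt m}.$$
Only the first two units are then active. The first outputs $A=\frac12(1+\eta(W_1)_{1,I})\in[\frac14,\frac34]$. The second outputs $A+\eta As/\sqrt m$, where
$$s=\frac{\sqrt m\,\big((W_1)_{2,I}-(W_1)_{1,I}\big)}{1+\eta(W_1)_{1,I}} .$$
As $\eta\to0$, the law of $s$ tends to $\mathcal N(0,2)$. We may therefore assume that $\mathbb P(s\in[0,1])\ge1/4$.

*Later layers.* Suppose a layer has only its first two outputs nonzero, the first output is $A$, and $As$ is a linear function of the two. The next two layers can apply $Z$ as follows.

1. Replace the first two columns of the next matrix, so that its preactivations are $A$ and $\lambda A(s-i/q)$ for $0\le i<q$.
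2. In the matrix after that, replace the first two rows so that their preactivations are $A$ and $\lambda'AZ(s)$. Set the rest of its first column to $-m^{-1/2}$.

The support is finite. So, given $w^0$, we can choose $\lambda>0$ small enough that all other units in step 2 are inactive. Choosing $\lambda$ and then $\lambda'>0$ small also keeps the norms of the new rows and columns bounded by an absolute constant.

Repeat this $k$ times. If $H$ is odd, use one more layer to copy the two outputs. In the last layer, replace the first two columns so that every preactivation is a small positive multiple of $A(Z^{k}(s)-\frac12)$ when $s\in[0,1]$.

We have changed one column of the first matrix, and at most two rows and two columns of each later matrix. By Markov's inequality, the distance from $w^0$ is at most $C_1\sqrt H-2$ with probability at least $0.99$.

*Two networks.* For each sampled $I$ with $s\in[0,1]$, change $(W_1)_{2,I}$ by at most $2/(T\sqrt m)$ so that $Z^{k}(s)=1$. Call the result $w^+$. Define $w^-$ in the same way with $Z^{k}(s)=0$. These changes have norm at most $2\sqrt{n/(mT^2)}\le2$, so both networks lie in $\mathcal W_B$.

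The statistic $\langle\nabla_H\ell,ve_1^\top\rangle$ lies in $[0,1]$. On the modified examples it equals $A\ge1/4$ under $w^+$, and it equals $0$ under $w^-$. On all other inputs the two networks agree. Its sample means thus differ by at least a quarter of the fraction of modified examples, while its population means differ by at most $1/100$. Accounting for the two exceptional events, the expected uniform deviation is at least
$$\frac12\Big(\frac{0.25-0.02}{4}-0.01\Big)>\frac1{50}.\qquad∎$$
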